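\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SGO}{\mathrm{SGO}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{On the Query Complexity of Graduated Optimization}
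\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization minimizes a non-convex function by following the minimizers of ever finer smoothings. Hazan, Levy and Shalev-Shwartz proved that on $\sigma$-nice functions it comes within $\eps$ of the global optimum after $\tilde O(1/\eps^2)$ noisy gradient queries, or $\tilde O(d^2/\eps^4)$ noisy value queries.

We lower both exponents in every dimension, under a weaker assumption. With gradient feedback our algorithm makes $O(\eps^{-2+4/(d+2)})$ queries for $d\ge3$, with a constant independent of $d$, and $\tilde O(1/\eps)$ queries for $d\le 2$. With value feedback it makes $O(d^2\eps^{-4+8/(d+4)})$ queries. Under our assumption these exponents are {\bf optimal}. We also prove lower bounds for the original $\sigma$-nice class. Its optimal exponent with gradient feedback is $2-\Theta(1/d)$, and its complexity is $\Theta(1/\eps^2)$ once $d$ is logarithmic in $1/\eps$.
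\end{abstract}

\section{Introduction}

A common way to attack a multimodal objective is to blur it until its local minima disappear, minimize the blurred function, and then remove the blur in stages. This is graduated optimization \citep{BZ}. \citet{HLS} gave it a global guarantee in the stochastic setting. They call a function $\sigma$-nice if each of its smoothings is $\sigma$-strongly convex near its minimizer, and these minimizers move slowly with the scale. For an $L$-Lipschitz objective and a target error $\eps$, write
$$\kappa:=\frac{L^2}{\sigma\eps}.$$
Their main theorem finds an $\eps$-optimal point with $\tilde O(\kappa^2)$ noisy gradients. A second theorem uses $\tilde O((C/\eps)^2(d\kappa)^2)$ noisy values, where $C$ bounds the objective.

Strongly convex functions need only $\Theta(\kappa)$ noisy gradients, so there is a quadratic gap. \citet{HLS} close by asking about faster methods and about milder assumptions. We address both, and study the following question: {\bf how many queries does the global optimization of a $\sigma$-nice function require?}

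Our results are listed below for a constant failure probability. Unless a subscript says otherwise, $O$, $\Omega$ and $\Theta$ hide absolute constants only.
\begin{itemize}
\item We replace local strong convexity by a condition on the direction of the smoothed gradients. The resulting \emph{$\sigma$-guided} functions (Definition~\ref{def:guided}) include all $\sigma$-nice ones.
\item We optimize $\sigma$-guided functions with $O(\kappa^{2d/(d+2)})$ noisy gradients when $d\ge3$, and $\tilde O(\kappa)$ when $d\le2$ (Theorem~\ref{thm:main}). With noisy values we need $O((C/\eps)^2(d\kappa)^{2d/(d+4)})$ queries (Theorem~\ref{thm:value}).
\item For $\sigma$-guided functions the gradient bound is tight up to an absolute constant for all $d\ge3$, and up to logarithms for $d\le 2$. The value bound is tight up to a factor $O(d^2)$ (Theorem~\ref{thm:lowguided}).
\item For $\sigma$-nice functions, $\Omega(\kappa^{2d/(d+4)})$ noisy gradients are necessary. Thus no dimension-free improvement on $\kappa^2$ exists. For fixed $d\ge4$ the optimal exponent lies between $2-6/d$ and $2-4/(d+2)$ (Corollary~\ref{cor:nice}); we do not determine it exactly.
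\end{itemize}

The algorithm stops the graduated scheme early, since its last epochs dominate its cost, and searches the small region that remains. The search must compare function values using gradients alone. We show how to do so at a constant amortized cost per candidate when $d\ge3$.

The lower bounds hide a narrow well near the bottom of a bowl. The main difficulty is that a round well violates $\sigma$-niceness. We place the well at the floor of a valley, and shape it so that every smoothing is convex around the minimizer.

\subsection{Related Work}

To our knowledge, the bounds of \citet{HLS} are the best available for Lipschitz $\sigma$-nice functions, and the only earlier lower bounds are those inherited from strongly convex problems \citep{ABRW,Shamir}. Later analyses use further assumptions. \citet{CZZ} obtain smaller iteration counts given a Lipschitz gradient and exact gradients of the smoothed functions. \citet{SI23,SI25} study variants of $\sigma$-niceness, including one based on the Polyak--\L{}ojasiewicz inequality, also with a Lipschitz gradient. \citet{Yi} assume smoothness and strong convexity near the optimum, and \citet{Iwakiri} bound the time to reach a stationary point. We assume no bound on second derivatives.

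Several of our tools are known. Our condition is a multi-scale form of the restricted secant inequality \citep{ZY}, which \citet{KLY} imposed on a smoothed objective. Our first phase is the epoch scheme of \citet{HLS}, analyzed with a moment generating function recursion in the manner of \citet{HLPR}. The second phase is median elimination \citep{EMM}. Its estimates come from gradients sampled along segments, as in \citet{Zhang}, with a multilevel Monte Carlo allocation of samples \citep{Heinrich,Giles}.

Hidden bumps are standard in lower bounds for Lipschitz bandits and noisy global optimization \citep{Kleinberg,WBS}. The saturating linear term in our hard instances is adapted from \citet{Shamir}.

\section{Setting}\label{sec:setting}

Let $\K\subset\reals^d$ be a compact convex set of diameter $D>0$, and let $f:\reals^d\to\reals$ be locally Lipschitz. A point $\x\in\K$ is \emph{$\eps$-optimal} if $f(\x)\le\min_\K f+\eps$. As in \citet{HLS}, queries may be made in the set $\Q$ of points within distance $D/2$ of $\K$, and $f$ is $L$-Lipschitz on $\Q$. A query $\x_t$ is answered in one of two ways:
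\begin{enumerate}
\item \textbf{Gradient feedback:} the answer is $\nabla f(\x_t)+\xi_t$, with $\|\xi_t\|\le L$.
\item \textbf{Value feedback:} the answer is $f(\x_t)+\xi_t$, with $|\xi_t|\le C$. In this case we also assume $|f|\le C$ on $\Q$.
\end{enumerate}
The noise terms have mean zero, and are independent of each other and of the algorithm's random choices. Larger noise is covered by increasing $L$ or $C$. The parameters $L,C,\sigma$ are known, and we count queries only.

We assume $\eps<LD$, and with value feedback also $\eps<2C$. Otherwise every point of $\K$ is $\eps$-optimal.

\section{Preliminaries and Notation}

\paragraph{Notation:} $\B_r(\x)$ is the closed Euclidean ball of radius $r$ around $\x$. The unit ball and sphere are $\B$ and $\Sp$. We write $\uu\sim A$ for a uniform sample from $A$, and $\Pi_A$ for the projection onto a closed convex set $A$.

\paragraph{Nets:} An $s$-net of $A$ is a subset that comes within distance $s$ of every point of $A$. If $A$ lies in a ball of radius $r\ge s$, then a maximal $s$-separated subset is an $s$-net, and by comparing volumes it has at most $(3r/s)^d$ points.

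\paragraph{Concentration:} Hoeffding's lemma states that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2b^2/2}$ whenever $|X|\le b$. Hence a sum of independent variables with $|X_i|\le b_i$ deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(2\sum_i b_i^2))$.

\section{Smoothing and $\sigma$-Guided Functions}

We first recall the smoothing used by \citet{HLS}, and then relax their assumption.

\subsection{Smoothing}

Let $\fhat_\delta(\x):=\E_{\uu\sim\B}f(\x+\delta\uu)$. This function is continuously differentiable. For $\x\in\K$ and $0<\delta\le D/2$,
\begin{equation}\label{eq:bias}
|\fhat_\delta(\x)-f(\x)|\le L\delta,
\end{equation}
$$\nabla\fhat_\delta(\x)=\E_{\uu\sim\B}\nabla f(\x+\delta\uu)=\frac d\delta\,\E_{\vv\sim\Sp}[f(\x+\delta\vv)\vv].$$
The last identity is proved in \citet{FKM}. One query therefore gives an unbiased estimate of $\nabla\fhat_\delta(\x)$:
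$$\SGO_G(\x,\delta):=\nabla f(\x+\delta\uu)+\xi,\qquad \SGO_V(\x,\delta):=\frac d\delta\big(f(\x+\delta\vv)+\xi\big)\vv.$$
Its norm is at most $G(\delta)$, where $G(\delta):=2L$ for $\SGO_G$ and $G(\delta):=2dC/\delta$ for $\SGO_V$.

\subsection{$\sigma$-Guided Functions}

\begin{definition}[\citealp{HLS}]
The function $f$ is $\sigma$-nice if, for all $\delta>0$ and every minimizer $\x^*_\delta$ of $\fhat_\delta$ over $\K$:
\begin{enumerate}
\item some minimizer of $\fhat_{\delta/2}$ over $\K$ lies within distance $\delta/2$ of $\x^*_\delta$;
\item $\fhat_\delta$ is $\sigma$-strongly convex on $\B_{3\delta}(\x^*_\delta)$.
\end{enumerate}
\end{definition}

Our definition asks only that the smoothed gradients point away from a center on an annulus. The centers need not minimize the smoothed functions. From now on $\delta_m:=2^{-m}D$.

\begin{definition}\label{def:guided}
The function $f$ is $\sigma$-guided if there are points $\cc_1,\cc_2,\ldots\in\K$ with the following properties.
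\begin{enumerate}
\item \textbf{Centering:} $\|\cc_m-\cc_{m+1}\|\le\delta_m/2$, and $\cc_m$ converges to a minimizer $\x^*$ of $f$ over $\K$.
\item \textbf{Secant inequality:} for all $m\ge1$ and all $\x\in\K$ with $\delta_m/8\le\|\x-\cc_m\|\le3\delta_m$,
$$\nabla\fhat_{\delta_m}(\x)^\top(\x-\cc_m)\ge\sigma\|\x-\cc_m\|^2.$$
\end{enumerate}
\end{definition}

\begin{lemma}
Every $\sigma$-nice function is $\sigma$-guided.
\end{lemma}
\begin{proof}
Choose minimizers $\cc_m$ of $\fhat_{\delta_m}$ over $\K$ successively, so that $\|\cc_m-\cc_{m+1}\|\le\delta_m/2$. They form a Cauchy sequence. By \eqref{eq:bias}, $f(\cc_m)\le\min_\K f+2L\delta_m$, so the limit minimizes $f$. For $\x\in\K\cap\B_{3\delta_m}(\cc_m)$, strong convexity gives
$$\big(\nabla\fhat_{\delta_m}(\x)-\nabla\fhat_{\delta_m}(\cc_m)\big)^\top(\x-\cc_m)\ge\sigma\|\x-\cc_m\|^2,$$
and the optimality of $\cc_m$ gives $\nabla\fhat_{\delta_m}(\cc_m)^\top(\x-\cc_m)\ge0$. Add the two inequalities.
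\end{proof}

\section{Graduated Search with a Gradient Oracle}\label{sec:grad}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $p\in(0,1/e)$, and let $f$ be $L$-Lipschitz and $\sigma$-guided (for instance, $\sigma$-nice). With probability at least $1-p$, Algorithm~\ref{alg:main} returns an $\eps$-optimal point. For $d\ge3$ it makes
$$O\left(\Big(\frac{L^2}{\sigma\eps}\Big)^{2-\frac4{d+2}}\log\frac1p\right)$$
gradient queries. For $d\le2$ it makes $O(\kappa\log^8(\kappa+2)\log(1/p))$ gradient queries. The implied constants are absolute.
\end{theorem}

\begin{algorithm}[ht]
\caption{$\text{GradSearch}_G$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: accuracy $\eps$, failure probability $p$
\STATE Set $\bar d=\max\{d,2\}$ and $\rho=\kappa^{2/(\bar d+2)}$.
\STATE Set $w=\eps/(6L)$, $J=\max\{0,\lfloor\log_2(\rho/3)\rfloor\}$ and $r=2^Jw$.
\STATE $\bar\x\gets\text{Localize}(r,p,\SGO_G)$
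\STATE Set $\Net_J=\{\bar\x\}$.
\FOR{$i=J-1$ down to $0$}
\STATE Let $\Net_i$ be a $2^iw$-net of $\K\cap\B_r(\bar\x)$ with at most $(3\cdot2^{J-i})^d$ points.
\STATE Give each point of $\Net_i$ a parent in $\Net_{i+1}$, at distance at most $2^{i+1}w$.
\ENDFOR
\STATE \textbf{Return}: $\text{Eliminate}(\Net_0,\eps,p,\text{TreeEst})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Localize}
\begin{algorithmic}
\STATE \textbf{Input}: radius $r$, failure probability $p$, oracle $\SGO$ with norm bound $G(\cdot)$
\STATE Let $M\ge0$ be the least integer with $2\delta_M\le r$. Set $\K_1=\K$ and pick $\bar\x_1\in\K$.
\FOR{$m=1$ to $M$}
\STATE Set $p_m=2^{m-M-2}p$, $\;T_m=\lceil256\,G(\delta_m)^2\log(e/p_m)/(\sigma\delta_m)^2\rceil$ and $\x_1=\bar\x_m$.
\STATE For $t=1,\dots,T_m$: $\quad\x_{t+1}\gets\Pi_{\K_m}\big(\x_t-\frac2{\sigma(t+1)}\SGO(\x_t,\delta_m)\big)$
\STATE Set $\bar\x_{m+1}=\x_{T_m+1}$ and $\K_{m+1}=\K\cap\B_{1.5\delta_{m+1}}(\bar\x_{m+1})$.
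\ENDFOR
\STATE \textbf{Return}: $\bar\x_{M+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Eliminate}
\begin{algorithmic}
\STATE \textbf{Input}: finite set $S_1$, accuracy $\eps$, failure probability $p$, estimator Est
\FOR{$n=1,2,\dots$, as long as $|S_n|>1$}
\STATE Set $\tau_n=\eps/(8n^2)$ and $q_n=2^{-n-3}p$, and compute $\tilde F\gets\text{Est}(S_n,\tau_n,q_n)$.
\STATE Let $S_{n+1}$ consist of the $\lfloor|S_n|/2\rfloor$ points of $S_n$ with the smallest $\tilde F$.
\ENDFOR
\STATE \textbf{Return}: the remaining point
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{TreeEst}
\begin{algorithmic}
\STATE \textbf{Input}: leaves $S\subseteq\Net_0$, tolerance $\tau$, failure probability $q$
\STATE Let $N_i$ be the number of ancestors of $S$ in $\Net_i$ (a leaf is its own ancestor).
\STATE Set $A=\sum_{i<J}2^i\sqrt{N_i}$, $\;\lambda=2(\eps/\tau)^2\log(2/q)$ and $n_i=\lceil\lambda A2^i/\sqrt{N_i}\rceil$.
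\FOR{each $i<J$ and each ancestor $\y\in\Net_i$, with parent $\y'$}
\STATE Label the edge $(\y,\y')$ by the average of $n_i$ fresh samples of
$$\SGO_G\big(\y'+t(\y-\y'),\,w\big)^\top(\y-\y'),\qquad t\sim[0,1].$$
\ENDFOR
\STATE \textbf{Return}: for each $\x\in S$, the sum $\tilde F(\x)$ of the labels on its path to the root
\end{algorithmic}
\end{algorithm}

The algorithm has two phases. Localize runs graduated optimization until the optimum is confined to a ball of radius $r\approx\rho\eps/L$, at a cost of about $\kappa^2/\rho^2$. Eliminate then chooses among at most $\rho^d$ candidates in this ball. The candidates are the leaves of a tree, and TreeEst compares them by integrating gradients along its edges. Long edges need many samples, but there are few of them. The value of $\rho$ balances the two phases.

\subsection{Analysis}

We begin with a single epoch of Localize.

\begin{lemma}\label{lem:sgd}
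Let $\K'$ be closed and convex, let $\cc,\x_1\in\K'$, and let $s\ge0$. Let $\x_{t+1}=\Pi_{\K'}(\x_t-\eta_tg_t)$, where $\eta_t=2/(\sigma(t+1))$ and $\|g_t\|\le G$. Suppose that the conditional mean of $g_t^\top(\x_t-\cc)$ given the past is at least $\sigma\|\x_t-\cc\|^2$ whenever $\|\x_t-\cc\|\ge s$. Then for $T\ge1$, with probability at least $1-q$,
$$\|\x_{T+1}-\cc\|\le s+\frac{2G}\sigma\sqrt{\frac{\log(e/q)}T}.$$
\end{lemma}
\begin{proof}
Let $\y_t$ be the point of $\B_s(\cc)$ closest to $\x_t$. Put $\Delta_t=\|\x_t-\y_t\|$ and $X_t=g_t^\top(\x_t-\y_t)$. The point $\y_t$ lies on the segment $[\cc,\x_t]\subseteq\K'$, so
$$\Delta_{t+1}^2\le\|\x_{t+1}-\y_t\|^2\le\Delta_t^2-2\eta_tX_t+\eta_t^2G^2.$$
We have $|X_t|\le G\Delta_t$, and the conditional mean of $X_t$ is at least $\sigma\Delta_t\|\x_t-\cc\|\ge\sigma\Delta_t^2$.

Set $\lambda_t=\sigma^2t/(4G^2)$, so that $2\lambda_{t+1}\eta_tG^2=\sigma$. By Hoeffding's lemma,
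\begin{align*}
\log\E\big[e^{\lambda_{t+1}\Delta_{t+1}^2}\mid\text{past}\big]
&\le\lambda_{t+1}\big(1-2\sigma\eta_t+2\lambda_{t+1}\eta_t^2G^2\big)\Delta_t^2+\lambda_{t+1}\eta_t^2G^2\\
&=\frac{t-1}t\,\lambda_t\Delta_t^2+\frac1{t+1}.
\end{align*}
By Jensen's inequality, $\phi_t:=\log\E e^{\lambda_t\Delta_t^2}$ satisfies $\phi_{t+1}\le\frac{t-1}t\phi_t+\frac1{t+1}$. Hence $\phi_t\le1$ for all $t\ge2$. Markov's inequality gives $\lambda_{T+1}\Delta_{T+1}^2\le\log(e/q)$ with probability at least $1-q$.
\end{proof}

\begin{lemma}\label{lem:loc}
If $f$ is $\sigma$-guided, then with probability at least $1-p/2$ the output of Localize is within distance $r$ of $\x^*$. The number of queries is $O\big(\frac{L^2}{\sigma^2r^2}\log\frac1p\big)$ with $\SGO_G$, and $O\big(\frac{d^2C^2}{\sigma^2r^4}\log\frac1p\big)$ with $\SGO_V$.
\end{lemma}
\begin{proof}
If $M=0$ then $r\ge2D$ and no query is made, so let $M\ge1$. We show by induction that $\cc_m\in\K_m\subseteq\B_{3\delta_m}(\cc_m)$. This holds for $m=1$, because $3\delta_1\ge D$.

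Suppose it holds for $m$. Lemma~\ref{lem:sgd} with $s=\delta_m/8$ gives $\|\bar\x_{m+1}-\cc_m\|\le\delta_m/4$, except with probability $p_m$. By centering, $\|\bar\x_{m+1}-\cc_{m+1}\|\le3\delta_m/4=1.5\delta_{m+1}$, which gives the claim for $m+1$. The failure probabilities sum to at most $p/2$. Centering also gives $\|\cc_M-\x^*\|\le\delta_M$, and so $\|\bar\x_{M+1}-\x^*\|\le2\delta_M\le r$.

To count queries, note that some $\x\in\K$ has $\delta_1\le\|\x-\cc_1\|\le2\delta_1$. The secant inequality at this point gives $G(\delta_1)\ge\sigma\delta_1$. Thus $G(\delta_m)\ge\sigma\delta_m$ for all $m$, and rounding at most doubles $T_m$. Therefore
$$\sum_{m=1}^MT_m\le\frac{512\,G(\delta_M)^2}{\sigma^2\delta_M^2}\sum_{i\ge0}4^{-i}\log\frac{2^{i+2}e}p=O\Big(\frac{G(\delta_M)^2}{\sigma^2\delta_M^2}\log\frac1p\Big).$$
Finally, $\delta_M>r/4$ by the minimality of $M$.
\end{proof}

Next is the median elimination argument of \citet{EMM}. We include the proof because our estimates at different points are dependent. Call Est \emph{valid for $F$} if the output of $\text{Est}(S,\tau,q)$ satisfies $\Pr[|\tilde F(\x)-F(\x)|>\tau]\le q$ for each single $\x\in S$, conditionally on the past.

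\begin{lemma}\label{lem:elim}
If Est is valid for $F$, then with probability at least $1-p/2$ the output $\hat\x$ of Eliminate satisfies $F(\hat\x)\le\min_{S_1}F+\eps/2$.
\end{lemma}
\begin{proof}
In round $n$, call a point accurate if its estimate is within $\tau_n$ of its value. Fix a minimizer $\x^\circ$ of $F$ on $S_n$. By Markov's inequality, with probability at least $1-4q_n$ the point $\x^\circ$ is accurate and fewer than $|S_n|/3$ points are inaccurate.

At least $|S_n|/3$ points are kept. So either $\x^\circ$ is kept, or an accurate point with an estimate at most $\tilde F(\x^\circ)$ is kept. In both cases $\min_{S_{n+1}}F\le\min_{S_n}F+2\tau_n$. The lemma follows from $\sum_n2\tau_n\le\eps/2$ and $\sum_n4q_n\le p/2$.
\end{proof}

The key lemma says that for $d\ge3$ the cost of a round decays geometrically. This is not immediate, since halving the leaves may leave the upper levels of the tree intact.

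\begin{lemma}\label{lem:tree}
Let $J\ge1$. TreeEst is valid for $F(\x)=\fhat_w(\x)-\fhat_w(\bar\x)$. In round $n$ of Eliminate it makes $O(n^52^{-n/6}\rho^d\log(1/p))$ queries if $d\ge3$, and $O(n^5J^2\rho^2\log(1/p))$ queries if $d\le2$.
\end{lemma}
\begin{proof}
Every edge lies in $\K$ and $w\le D/2$, so all queries lie in $\Q$. Consider an edge $(\y,\y')$ with $\y\in\Net_i$. Each of its samples has mean
$$\int_0^1\nabla\fhat_w\big(\y'+t(\y-\y')\big)^\top(\y-\y')\,dt=\fhat_w(\y)-\fhat_w(\y'),$$
and absolute value at most $2L\cdot2^{i+1}w\le2^i\eps$. The means telescope along a path, so $\E\tilde F(\x)=F(\x)$. The variable $\tilde F(\x)$ is a sum of independent terms whose squared bounds add up to at most
$$\sum_{i<J}\frac{4^i\eps^2}{n_i}\le\frac{\eps^2}{\lambda A}\sum_{i<J}2^i\sqrt{N_i}=\frac{\eps^2}\lambda.$$
Its error therefore exceeds $\tau$ with probability at most $2e^{-\lambda\tau^2/(2\eps^2)}=q$.

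In round $n$ we have $1\le\lambda=O(n^5\log(1/p))$. Since $A\ge\sqrt{N_i}$, rounding at most doubles $n_i$, and the number of queries is $\sum_iN_in_i\le2\lambda A^2$.

It remains to bound $A$. As $J\ge1$, we have $3\cdot2^J\le\rho$. Both $|S_n|$ and $|\Net_i|$ bound $N_i$, so
$$N_i\le\rho^{\bar d}\min\{2^{1-n},\,2^{-i\bar d}\}.$$
For $d\le2$ this gives $A\le J\rho$. For $d\ge3$, use $\min\{a,b\}\le a^{1/6}b^{5/6}$ to get $N_i\le\rho^d2^{(1-n)/6}2^{-5i/2}$. Then
$$A^2\le\rho^d\,2^{(1-n)/6}\Big(\sum_{i\ge0}2^{-i/4}\Big)^2\le40\,\rho^d\,2^{(1-n)/6}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-p$, the conclusions of Lemmas~\ref{lem:loc} and~\ref{lem:elim} both hold. (If $J=0$, then $\Net_0$ is a single point and Eliminate makes no queries.) On this event $\x^*\in\K\cap\B_r(\bar\x)$, so some $\x'\in\Net_0$ is within distance $w$ of $\x^*$. By \eqref{eq:bias}, the output $\hat\x$ satisfies
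$$f(\hat\x)\le\fhat_w(\hat\x)+Lw\le\fhat_w(\x')+Lw+\frac\eps2\le f(\x^*)+3Lw+\frac\eps2=f(\x^*)+\eps.$$

Since $2^J\ge\rho/6$, we have $r\ge\rho\eps/(36L)$. Hence Localize makes $O(\kappa^2\rho^{-2}\log(1/p))$ queries, and
$$\kappa^2\rho^{-2}=\rho^{\bar d}=\kappa^{2\bar d/(\bar d+2)}.$$
For $d\ge3$, summing Lemma~\ref{lem:tree} over $n$ shows that Eliminate makes $O(\rho^d\log(1/p))$ queries. For $d\le2$ we have $\rho^2=\kappa$, and both $J$ and the number of rounds are $O(\log(\kappa+2))$. The sum is then $O(\kappa\log^8(\kappa+2)\log(1/p))$.
\end{proof}

\section{Graduated Search with a Value Oracle}

With value feedback the candidates can be evaluated directly. Define $\text{GradSearch}_V$ by making three changes to Algorithm~\ref{alg:main}:
\begin{enumerate}
\item Set $\rho=(d\kappa)^{2/(d+4)}$.
\item Run Localize with $\SGO_V$.
\item Replace TreeEst by the estimator that averages $\lceil2(C/\tau)^2\log(2/q)\rceil$ queries at each point of $S$.
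\end{enumerate}

\begin{theorem}\label{thm:value}
Let $d\ge1$ and $p\in(0,1/e)$. Let $f$ be $L$-Lipschitz and $\sigma$-guided, with $|f|\le C$ on $\Q$. With probability at least $1-p$, $\text{GradSearch}_V$ returns an $\eps$-optimal point. It makes
$$O\left(\frac{C^2}{\eps^2}\Big(\frac{dL^2}{\sigma\eps}\Big)^{2-\frac8{d+4}}\log\frac1p\right)$$
value queries, where the implied constant is absolute.
\end{theorem}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
By Hoeffding's inequality the new estimator is valid for $F=f$. Lemmas~\ref{lem:loc} and~\ref{lem:elim} then bound the excess loss by $Lw+\eps/2\le\eps$, with probability at least $1-p$.

As before $r\ge\rho\eps/(36L)$, so Localize makes $O((C/\eps)^2(d\kappa)^2\rho^{-4}\log(1/p))$ queries. Eliminate makes no queries if $J=0$. Otherwise $|S_n|\le2^{1-n}\rho^d$, and round $n$ makes $O(n^52^{-n}\rho^d(C/\eps)^2\log(1/p))$ queries. Sum over $n$, and use $(d\kappa)^2\rho^{-4}=\rho^d=(d\kappa)^{2d/(d+4)}$.
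\end{proof}

\section{Lower Bounds}

Fix $L,\sigma,\eps>0$ and $C\ge L^2/\sigma$. Let $D=L/(6\sigma)$ and $\K=\B_{D/2}(0)$, so that $\Q=\B_D(0)$. For a class $\mathcal F$, let $T_G(\mathcal F)$ be the least number of gradient queries with which a randomized algorithm finds an $\eps$-optimal point with probability at least $2/3$, for every $f\in\mathcal F$ and every noise allowed by Section~\ref{sec:setting}. Define $T_V(\mathcal F)$ likewise for value queries. Below, $c_0>0$ is a sufficiently small absolute constant. We make no attempt to optimize constants.

\begin{theorem}\label{thm:lowguided}
For all $d\ge1$ and $\kappa\ge1/c_0$,
$$T_G(\sigma\text{-guided})\ge c_0\,\kappa^{\frac{2d}{d+2}},\qquad T_V(\sigma\text{-guided})\ge c_0\,\frac{C^2}{\eps^2}\,\kappa^{\frac{2d}{d+4}}.$$
\end{theorem}

\begin{theorem}\label{thm:lownice}
Let $d\ge4$, let $k$ be an integer with $d/2\le k<2d/3$, and put $R=2^{100d/(2d-3k)}$. If $\kappa\ge R/c_0$, then
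$$T_G(\sigma\text{-nice})\ge c_0\Big(\frac\kappa R\Big)^{2-\frac4{k+2}},\qquad\text{and for }k\ge3,\qquad T_V(\sigma\text{-nice})\ge c_0\,\frac{C^2}{R^2\eps^2}\Big(\frac\kappa R\Big)^{2-\frac8{k+2}}.$$
\end{theorem}

\begin{corollary}\label{cor:nice}
Let $d\ge4$.
\begin{enumerate}
\item For $\kappa$ above an absolute constant, $T_G(\sigma\text{-nice})=\Omega(\kappa^{2d/(d+4)})$. If also $d\ge\log\kappa$, then $T_G(\sigma\text{-nice})=\Theta(\kappa^2)$ and $T_V(\sigma\text{-nice})=\Omega(C^2\kappa^2/\eps^2)$.
\item For fixed $d$ and $\kappa\to\infty$, $T_G(\sigma\text{-nice})=\Omega_d(\kappa^{2-6/d})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part take $k=\lceil d/2\rceil$. Then $d/(2d-3k)\le5$, so $R$ is bounded by an absolute constant. When $d\ge\log\kappa$ we have $\kappa^{1/d}\le e$, and Theorem~\ref{thm:main} supplies the upper bound. For the second part take $k=\lceil2d/3\rceil-1$, for which $k\ge d/2$ and $k+2>2d/3$.
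\end{proof}

Section~\ref{sec:hide} gives conditions under which noise hides a parameter. Section~\ref{sec:wells} uses them to turn a well into a lower bound, and Section~\ref{sec:valley} builds a well that is compatible with $\sigma$-niceness.

\subsection{Hiding a Parameter in Bounded Noise}\label{sec:hide}

Our noise is built from the density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Its translates have infinite relative entropy with respect to one another, so we compare them by other means. The next lemma allows two signals about a parameter $\theta$: one that is small everywhere, and one that is small on average over $\theta$.

\begin{lemma}\label{lem:hide}
Let $\theta$ be random, with an associated target set $S_\theta$. Suppose that a query $\z$ is answered by $\mu(\z)+\beta_\theta(\z)+\gamma_\theta(\z)+\zeta\in\reals^n$, where $\zeta$ has fresh independent coordinates of density $\varphi$. Suppose that for every $\z$,
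\begin{enumerate}
\item[(i)] $\|\beta_\theta(\z)\|_\infty\le1/(30\sqrt T)$ for all $\theta$;
\item[(ii)] $T\,\E_\theta\|\gamma_\theta(\z)\|^2\le e^{-n-7}$ and $\Pr_\theta[\z\in S_\theta]\le e^{-n-7}$.
\end{enumerate}
Then any algorithm making $T$ queries outputs a point of $S_\theta$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
By conditioning on its random choices, we may assume the algorithm is deterministic. Its queries $\z_t$ and its output $\hat\z$ are then functions of the answers. Let $P_\theta$ be the law of the answers, and let $Q_\theta$ be their law when $\gamma_\theta$ is omitted. Define the event
$$\mathcal E_\theta=\{\hat\z\in S_\theta\}\cup\Big\{\sum_{t\le T}\|\gamma_\theta(\z_t)\|^2>\tfrac1{64}\Big\}.$$

\emph{Step 1: removing $\gamma_\theta$.} The affinity of two densities $g,g'$ is $\int\sqrt{gg'}=1-\frac12\|\sqrt g-\sqrt{g'}\|_2^2$. Since $\|(\sqrt\varphi)'\|_2^2=\pi^2/4$, the affinity of $\varphi$ and its translate by $a$ is at least $1-2a^2$. Affinity is multiplicative over coordinates, so for $\mathbf a\in\reals^n$ the laws of $\zeta$ and $\zeta+\mathbf a$ have affinity at least $1-2\|\mathbf a\|^2$.

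Let $P'_\theta$ be the law of the answers when $\gamma_\theta$ is included in round $t$ only if $\sum_{i\le t}\|\gamma_\theta(\z_i)\|^2\le1/64$. It agrees with $P_\theta$ outside $\mathcal E_\theta$, so $P'_\theta(\mathcal E_\theta)=P_\theta(\mathcal E_\theta)$.

Along every history, the conditional laws under $P'_\theta$ and $Q_\theta$ differ by translations whose squared norms sum to at most $1/64$. By backward induction, if a budget $b$ remains, the remaining rounds have affinity at least $1-2b$. The inductive step is $(1-2\|\mathbf a\|^2)(1-2(b-\|\mathbf a\|^2))\ge1-2b$. So $P'_\theta$ and $Q_\theta$ have affinity at least $31/32$, and total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$. Thus $P_\theta(\mathcal E_\theta)\le Q_\theta(\mathcal E_\theta)+1/4$.

\emph{Step 2: removing $\beta_\theta$.} Let $\Delta=1/(30\sqrt T)$ and let $g=\varphi+\Delta^2$ on $[-2,2]$. Then $\tilde\varphi=g/(1+4\Delta^2)$ is a density. For $|a|\le\Delta$ write $\varphi_a=\varphi(\cdot-a)$. As $\sqrt\varphi$ is $\frac\pi2$-Lipschitz, on $[-2,2]$ we have $|\sqrt{\varphi_a}-\sqrt g|\le3\Delta$, and hence $\sqrt{\varphi_a}+\sqrt g\le5\sqrt g$. So $(\varphi_a-g)^2/g\le225\Delta^2$, and
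$$\int\frac{\varphi_a^2}{\tilde\varphi}=(1+4\Delta^2)\Big(1-4\Delta^2+\int_{-2}^2\frac{(\varphi_a-g)^2}g\Big)\le e^{900\Delta^2}=e^{1/T}.$$

Let $Q_0$ be the law of the answers when a query $\z$ returns $\mu(\z)$ plus noise with independent coordinates of density $\tilde\varphi$. Integrating out the $nT$ coordinates, last round first, gives $\E_{Q_0}(dQ_\theta/dQ_0)^2\le e^n$.

The law $Q_0$ does not depend on $\theta$. So (ii) and Markov's inequality give $\E_\theta Q_0(\mathcal E_\theta)\le65e^{-n-7}$. By Cauchy--Schwarz, $\E_\theta Q_\theta(\mathcal E_\theta)\le\sqrt{65e^{-7}}<1/4$. Combine this with Step 1.
\end{proof}

Step 1 also recovers the classical bound $T_G(\sigma\text{-nice})=\Omega(\kappa)$, for large $\kappa$, in every dimension. Take the two $\sigma$-nice functions $\frac\sigma2\|\z\pm2\sqrt{\eps/\sigma}\,\mathbf e_1\|^2$ with noise $L\zeta\mathbf e_1$. Their $\eps$-optimal sets are disjoint and their gradients differ by $4L\mathbf e_1/\sqrt\kappa$. For $T\le\kappa/1024$ the two laws of the answers are within total variation $1/4$, so no algorithm succeeds on both with probability $2/3$. Thus Theorem~\ref{thm:main} is tight up to logarithms for $d\le2$, on both classes.

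\subsection{From Wells to Lower Bounds}\label{sec:wells}

Write $\z=(\x,\y)\in\reals^k\times\reals^{d-k}$. We allow $k=d$.

\begin{definition}
Let $\alpha>1$ and $R\ge1$. A $1$-Lipschitz, twice continuously differentiable $h:\reals^d\to\reals$ is a \emph{$(k,\alpha,R)$-well} if it has the following properties.
\begin{enumerate}
\item \textbf{Depth:} $h$ depends only on $\|\x\|$ and $\|\y\|$, and is nondecreasing in each. Also $h(0)=0$, and $h(\z)\ge1$ whenever $\|\x\|\ge R$.
\item \textbf{Decay:} $h(\z)=h_0(\y)+h_1(\x,\y)$, where $h_1(\x,\y)\to0$ as $\|\x\|\to\infty$ and
$$\|\nabla h_1(\z)\|\le\min\{1,R/\|\x\|\}^\alpha.$$
\end{enumerate}
The well is \emph{nice} if $\hat h_\delta$ is convex on $\B_{4\delta}(0)$ for every $\delta>0$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that a $(k,\alpha,R)$-well exists and that $\bar\kappa:=\kappa/R$ exceeds a large absolute constant. Let $\mathcal F$ be the $\sigma$-guided class, or the $\sigma$-nice class if the well is nice. Let $\ell$ be an integer with $1\le\ell\le k$.
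\begin{enumerate}
\item If $\alpha\ge\ell/2+1/4$ and $\ell\ge d/2$, then $T_G(\mathcal F)=\Omega(\bar\kappa^{2\ell/(\ell+2)})$.
\item If $\alpha\ge\ell/2+5/4$, then $T_V(\mathcal F)=\Omega\big(\frac{C^2}{R^2\eps^2}\bar\kappa^{2\ell/(\ell+4)}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The instances.} Let $\rho_0=27e^9$. Put $\rho=\rho_0\bar\kappa^{2/(\ell+2)}$ in part 1, and $\rho=\rho_0\bar\kappa^{2/(\ell+4)}$ in part 2. Set
$$w=4\eps/L,\qquad r=\rho Rw,\qquad s=20r/\sqrt\ell.$$
If $\bar\kappa\ge(48\rho_0)^3$ then $48\rho\le\bar\kappa$, which is equivalent to $r\le D/2$. Draw $\theta$ uniformly from $[-r/\sqrt\ell,r/\sqrt\ell]^\ell$, and pad it with zeros when it is viewed in $\reals^k$ or $\reals^d$. Then $\|\theta\|\le r$, so $\theta\in\K$.

Let $\omega$ be the odd function with $\omega(t)=t$ on $[0,1]$ and $\omega(t)=1+\tanh(t-1)$ for $t\ge1$. It is twice continuously differentiable, with $|\omega|\le2$, $0\le\omega'\le1$ and $|\omega''|\le1$. Define
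$$F_\theta(\z)=\sigma\|\z\|^2-2\sigma s\sum_{i\le\ell}\theta_i\,\omega(z_i/s),\qquad f_\theta(\z)=F_\theta(\z)+\frac{Lw}2\,h\Big(\frac{\z-\theta}w\Big).$$

\emph{Membership in $\mathcal F$.} On $\Q$ we have $\|\nabla F_\theta\|\le2\sigma(D+r)\le L/2$, so $f_\theta$ is $L$-Lipschitz there. Also $0\le f_\theta(0)\le Lr/2$, so $|f_\theta|\le2LD\le C$ on $\Q$.

Since $|\theta_i|\le s/20$, we have $\nabla^2F_\theta\succeq\sigma I$ and $\nabla F_\theta(\theta)=0$. So $\theta$ minimizes both terms of $f_\theta$. As $Lw/2=2\eps$, every $\eps$-optimal point lies in
$$S_\theta=\{\z:\|\x-\theta\|\le Rw\}.$$

The $i$th coordinate of $\nabla F_\theta(\z)-2\sigma(\z-\theta)$ is $2\sigma\theta_i(1-\omega'(z_i/s))$. It vanishes unless $|z_i|>s$, and in that case $|z_i-\theta_i|\ge19|\theta_i|$. So this vector has norm at most $\frac{2\sigma}{19}\|\z-\theta\|$. Its average over $\B_\delta(\z)$ has norm at most $\frac{2\sigma}{19}(\|\z-\theta\|+\delta)$, which is at most $\sigma\|\z-\theta\|$ when $\|\z-\theta\|\ge\delta/8$.

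Next, $\nabla\hat h_\delta(\z)^\top\z\ge0$ for all $\delta$ and $\z$. To see this, let $\x\ne0$ and split $\B_\delta(\z)$ into chords parallel to $(\x,0)$. The two ends of a chord have the same $\y$-part, and the forward end has the longer $\x$-part. So the derivative of $h$ along each chord has a nonnegative integral, and $\nabla\hat h_\delta(\z)^\top(\x,0)\ge0$. The same argument applies to $(0,\y)$.

Writing $f=f_\theta$, the last two paragraphs give
\begin{equation}\label{eq:secant}
\nabla\fhat_\delta(\z)^\top(\z-\theta)\ge\sigma\|\z-\theta\|^2\qquad\text{whenever }\|\z-\theta\|\ge\delta/8.
\end{equation}
Hence $f$ is $\sigma$-guided, with $\cc_m=\theta$ for all $m$.

By \eqref{eq:secant}, every minimizer $\x^*_\delta$ of $\fhat_\delta$ over $\K$ lies within $\delta/8$ of $\theta$, since otherwise a step towards $\theta$ would lower the value. Thus $\|\x^*_\delta-\x^*_{\delta/2}\|\le\delta/2$ and $\B_{3\delta}(\x^*_\delta)\subseteq\B_{4\delta}(\theta)$. If the well is nice, then on the latter ball $\fhat_\delta$ is the sum of a $\sigma$-strongly convex function and the convex function $\frac{Lw}2\hat h_{\delta/w}((\z-\theta)/w)$. In that case $f$ is $\sigma$-nice.

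\emph{The well is faint on average.} The unit ball of $\reals^\ell$ has volume $v_\ell\le(2\pi e/\ell)^{\ell/2}$, and
$$\int_{\reals^\ell}\min\{1,1/\|\vv\|\}^{\ell+1/2}\,d\vv=(1+2\ell)v_\ell\le3^\ell v_\ell.$$
Keeping only the first $\ell$ coordinates of $\x-\theta$, we obtain for every $\x$
\begin{equation}\label{eq:tail}
\E_\theta\min\Big\{1,\frac{Rw}{\|\x-\theta\|}\Big\}^{\ell+1/2}\le\frac{3^\ell v_\ell\,(Rw)^\ell}{(2r/\sqrt\ell)^\ell}\le\Big(\frac9\rho\Big)^\ell.
\end{equation}
In particular $\Pr_\theta[\z\in S_\theta]\le(9/\rho)^\ell$.

We now apply Lemma~\ref{lem:hide}. In both parts, $\mu$ comes from $\sigma\|\z\|^2$ and $h_0$, which do not depend on $\theta$. The term $\beta_\theta$ comes from the sum in $F_\theta$, and $\gamma_\theta$ comes from $h_1$.

\emph{Part 1.} Use the noise $L\zeta/\sqrt d$, whose norm is at most $L$, and multiply the answers by $\sqrt d/L$. Then $n=d\le2\ell$, and by \eqref{eq:tail},
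$$\|\beta_\theta\|_\infty\le\frac{3\sigma r}L=\frac{12\rho}{\bar\kappa},\qquad\E_\theta\|\gamma_\theta(\z)\|^2\le d\Big(\frac9\rho\Big)^\ell.$$
Let $T\le\bar\kappa^{2\ell/(\ell+2)}/(360\rho_0)^2$. Then (i) holds. Both quantities in (ii) are at most $d(9/\rho_0)^\ell\le(27/\rho_0)^\ell=e^{-9\ell}\le e^{-d-7}$. So $T$ queries do not suffice.

\emph{Part 2.} Use the noise $C\zeta$ and divide the answers by $C$, so that $n=1$. Since $\alpha\ge7/4$, integrating the decay bound radially gives $|h_1(\z)|\le3R\min\{1,R/\|\x\|\}^{\alpha-1}$. With $u=R\eps/C$, and using \eqref{eq:tail},
$$|\beta_\theta|\le\frac{80\sigma r^2}C=\frac{1280\rho^2u}{\bar\kappa},\qquad\E_\theta\,\gamma_\theta(\z)^2\le36u^2\Big(\frac9\rho\Big)^\ell.$$
Let $Tu^2\le\bar\kappa^{2\ell/(\ell+4)}/(38400\rho_0^2)^2$. Then (i) holds, and both quantities in (ii) are at most $(9/\rho_0)^\ell\le e^{-8}$. Again $T$ queries do not suffice.
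\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowguided}]
The function $h(\z)=1-\max\{0,1-\|\z\|^2/36\}^3$ is a $(d,\alpha,6)$-well for every $\alpha>1$, with $h_0=1$. Apply Lemma~\ref{lem:reduce} with $\ell=d$.
\end{proof}

\subsection{A Well with Locally Convex Smoothings}\label{sec:valley}

The round well just used is not nice: its smoothing at a large scale $\delta$ is non-constant, yet constant outside $\B_{2\delta}(0)$. More generally, every well flattens out in the $\x$ directions, so it has negative curvature somewhere. We concentrate this curvature in a thin cone around the subspace $\y=0$. Every smoothing ball that matters lies mostly outside the cone, where the curvature is positive.

\begin{lemma}\label{lem:well}
Let $d\ge4$ and $d/2\le k<2d/3$. There is a nice $(k,\alpha,R)$-well with $\alpha=k/2+1/4$ and $R=2^{100d/(2d-3k)}$.
\end{lemma}
\begin{proof}
Put
$$k'=d-k,\qquad j=2d-3k,\qquad\nu=\frac{j+3}4,\qquad\Lambda=2^{88d/j}.$$
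We have $k\ge2$ and $1\le j\le k$. It follows that
\begin{equation}\label{eq:params}
1\le\nu\le\alpha\le k\le d-1,\qquad\alpha+2\nu-1=k'+\tfrac34.
\end{equation}
Write $\br\vv=\sqrt{1/16+\|\vv\|^2}$, which is smooth, convex and $1$-Lipschitz. Define
$$a=\br\y,\qquad b=\br\x/\Lambda,\qquad N=(a^\nu+b^\nu)^{1/\nu},\qquad H(\x,\y)=\psi(N)+\chi(a),$$
where
$$\psi(t)=-\int_t^\infty\frac{d\tau}{1+\tau^\alpha},\qquad\chi(0)=\chi'(0)=0,\qquad\chi''(t)=2\alpha\min\{t^{\nu-1},t^{-\nu-1}\}.$$
The partial derivatives $N_a=(a/N)^{\nu-1}$ and $N_b=(b/N)^{\nu-1}$ lie in $(0,1]$.

\emph{Step 1: depth and decay.} We have $\|\nabla N\|\le\sqrt2$, $\;0<\psi'(t)\le\min\{1,t^{-\alpha}\}$ and $0\le\chi'\le4\alpha/\nu$. So $H$ is $\lambda$-Lipschitz with $\lambda=6\alpha/\nu$. It is twice continuously differentiable, and nondecreasing in $\|\x\|$ and $\|\y\|$.

At the origin $N\le1/2$, and everywhere $N\ge\|\x\|/\Lambda$. Thus $H(\z)-H(0)\ge\psi(1)-\psi(1/2)\ge1/4$ when $\|\x\|\ge\Lambda$. It follows that
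$$h(\z)=4H\big(\z/(4\lambda)\big)-4H(0)$$
is a $(k,\alpha,4\lambda\Lambda)$-well, where $h_1$ is the term $4\psi(N)$. Moreover $4\lambda\Lambda\le48(d/j)\Lambda\le R$, and enlarging $R$ preserves both properties of a well.

Niceness is unaffected by this rescaling. So it remains to show that the average of $\nabla^2H$ over any ball $B\subseteq\B_{5\delta}(0)$ of radius $\delta$ is positive semidefinite.

\emph{Step 2: a pointwise bound.} Let $\partial$ denote the derivative in a fixed direction $(\uu,\vv)\in\reals^k\times\reals^{k'}$. Then
$$\partial^2H=\psi'(N)\,\partial^2N+\psi''(N)(N_a\partial a+N_b\partial b)^2+\chi''(a)(\partial a)^2+\chi'(a)\,\partial^2a.$$
The last term is nonnegative. Since $N$ is a convex function of $(a,b)$ and $a$ is convex, $\partial^2N\ge N_b\,\partial^2b$. Also
$$(N_a\partial a+N_b\partial b)^2\le2N_a^2(\partial a)^2+2N_b^2\|\uu\|^2/\Lambda^2.$$
As $\nu\le\alpha$, we have $|\psi''(t)|=\alpha t^{\alpha-1}/(1+t^\alpha)^2\le\alpha\min\{t^{\nu-1},t^{-\nu-1}\}$. Using $N_a^2\le N_a$ and $N\ge a$,
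$$2|\psi''(N)|N_a^2\le2\alpha\,a^{\nu-1}\min\{1,N^{-2\nu}\}\le\chi''(a).$$
So the terms containing $(\partial a)^2$ have a nonnegative sum. In particular $\partial^2H\ge0$ if $\uu=0$. Otherwise we may take $\|\uu\|=1$, and then
$$\partial^2H\ge\Gamma_+-\Gamma_-,\qquad\Gamma_+:=\psi'(N)N_b\,\partial^2b,\qquad\Gamma_-:=2|\psi''(N)|N_b^2/\Lambda^2.$$

We compare the averages of $\Gamma_+$ and $\Gamma_-$ over $B$. Let
$$A=\sqrt{1/16+25\delta^2},\qquad W=\psi'(2A)/A,\qquad Z=\{\z:\|\x\|\le5\delta,\ \|\y\|\le5\delta\}\supseteq B.$$
On $Z$ we have $\br\x\le A$, $\br\y\le A$ and $N\le2A$.

\emph{Step 3: the positive part.} Let $\x_\perp$ be the component of $\x$ orthogonal to $\uu$. Then $\partial^2b=\br{\x_\perp}^2/(\Lambda\br\x^3)$. Since $\psi'$ is decreasing, on $B$ we have
$$\Gamma_+\ge\psi'(2A)\Big(\frac{\br{\x_\perp}}{2A\Lambda}\Big)^{\nu-1}\frac{\br{\x_\perp}^2}{\Lambda A^3}=2^{1-\nu}\,W\Lambda^{-\nu}\Big(\frac{\br{\x_\perp}}A\Big)^{\nu+1}.$$
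A uniform point of $B$ has variance $\delta^2/(d+2)$ in each direction, and $(k-1)/(d+2)\ge1/6$. Hence $\E_B\br{\x_\perp}^2\ge1/16+\delta^2/6\ge(A/13)^2$. By Jensen's inequality and $2\le\nu+1\le d$,
\begin{equation}\label{eq:pos}
\E_B\Gamma_+\ge26^{-d}\,W\Lambda^{-\nu}.
\end{equation}

\emph{Step 4: the negative part.} We have $|\psi''(t)|\le\alpha\psi'(t)/t$, and $t^\alpha\psi'(t)$ is increasing. So $|\psi''(N)|\le\alpha\psi'(2A)(2A)^\alpha N^{-\alpha-1}$ on $Z$. By \eqref{eq:params},
$$\Gamma_-\le\alpha2^{\alpha+1}\,WA^{\alpha+1}\Lambda^{-2}\,b^{2\nu-2}\,N^{-(k'+3/4)}.$$
Put $X=\|\x\|/(5\delta)$ and $Y=\|\y\|/(5\delta)$. On $Z$ we have $AX/\Lambda\le b\le A/\Lambda$ and $a\ge AY$. Since $N\ge\max\{a,b\}$, we also have $N^{-(k'+3/4)}\le b^{-7/8}a^{-(k'-1/8)}$. The powers of $A$ cancel by \eqref{eq:params}, which leaves
$$\Gamma_-\le\alpha2^{\alpha+1}\,W\Lambda^{-2\nu+7/8}\,X^{-7/8}\,Y^{-(k'-1/8)}.$$

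For a uniform point of $Z$, the variables $X$ and $Y$ are independent, with densities $kt^{k-1}$ and $k't^{k'-1}$ on $[0,1]$. Thus $\E_ZX^{-7/8}\le2$ and $\E_ZY^{-(k'-1/8)}=8k'$. Since $Z\subseteq\B_{8\delta}(0)$, the volume of $Z$ is at most $8^d$ times that of $B$. Finally $2^{\alpha+1}\le2^d$ and $16k'\alpha\le4d^2\le4^d$. Altogether,
\begin{equation}\label{eq:neg}
\E_B\Gamma_-\le8^d\,\E_Z\Gamma_-\le64^d\,W\Lambda^{-2\nu+7/8}.
\end{equation}

Now $\nu-7/8=(2j-1)/8\ge j/8$, so $\Lambda^{\nu-7/8}\ge2^{11d}\ge(26\cdot64)^d$. Comparing \eqref{eq:pos} with \eqref{eq:neg} gives $\E_B\,\partial^2H\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lownice}]
Apply Lemma~\ref{lem:reduce} to the well of Lemma~\ref{lem:well}, with $\ell=k$ in part 1 and $\ell=k-2$ in part 2.
\end{proof}

\section{Discussion}

Replacing the last epochs of graduated optimization by a local search improves the exponent of $1/\eps$ in every fixed dimension, and the improved exponents are optimal for $\sigma$-guided functions. Once $d\ge\log\kappa$, the $\kappa^2$ gradient rate cannot be beaten even on $\sigma$-nice functions. Three questions are left open.
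\begin{itemize}
\item What is the exact exponent for $\sigma$-nice functions in a fixed dimension $d\ge3$? Our wells spend about a third of the coordinates on the valley, and an algorithm that uses convexity more fully might exploit this.
\item With value feedback, is the factor $d^{2d/(d+4)}$ in Theorem~\ref{thm:value} necessary?
\item Our lower bounds rely on noise. How many queries are needed when gradients and values are exact?
\end{itemize}

\end{document}
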